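# On the $\widetilde O(1/\delta^2)$ Sample Complexity of Softmax REINFORCE Trained by AdamW

Claude

*Autonomous unpublished manuscript*

**Abstract.** REINFORCE with a softmax policy is the basic policy gradient method, but its worst-case guarantees are far from the statistical limit. Among bounds that are polynomial in all parameters of a tabular Markov decision process, the best we know need $\widetilde O(\delta^{-6})$ episodes to find a $\delta$-optimal policy, or $\widetilde O(\delta^{-4.5})$ with variance reduction. Both use a log barrier, and neither controls the last iterate. We prove that the plain log-barrier estimate, passed to AdamW with any fixed $\beta_1\le\beta_2$, gives a $\delta$-optimal last iterate after $\widetilde O\big(\frac{n^5H^{11}}{\mu_{\min}\delta^2}\big)$ on-policy episodes. Here $n$ is the number of actions, $H$ is the effective horizon, and $\mu_{\min}$ is the smallest initial state probability. The dependence on $\delta$ is optimal up to logarithms. A phased schedule has regret $\widetilde O(\sqrt T)$, improving on $\widetilde O(T^{5/6})$. We obtain the same sample complexity with one episode per update using signed momentum. Finally, large sign steps with weight decay attain $\delta^{-2-o(1)}$ with no barrier at all.

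## 1 Introduction

REINFORCE (Williams, 1992) estimates the gradient of the expected return from episodes of the current policy. In practice this estimate is handed to a general-purpose optimizer such as AdamW (Kingma and Ba, 2015; Loshchilov and Hutter, 2019). Most of the theory instead studies gradient ascent. With a softmax policy, gradient ascent can need a number of iterations doubly exponential in the horizon, even with exact gradients (Li et al., 2023).

The standard remedy, analyzed by Agarwal et al. (2021), is to maximize
$$
J(x)+\kappa\sum_{s,a}\ln\pi_x(a|s),\qquad \pi_x(a|s)=\frac{e^{x(s,a)}}{\sum_b e^{x(s,b)}},\tag{1}
$$
where $J$ is the expected discounted return. Stochastic gradient ascent on (1) finds a $\delta$-optimal policy with $\widetilde O(\delta^{-6})$ episodes (Zhang et al., 2021a; Yuan et al., 2022). The statistical lower bound is of order $\delta^{-2}$. We ask whether softmax REINFORCE can close this gap, with polynomial constants, using an optimizer that knows nothing about policies or values.

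An episode $(s_t,a_t,r_t)_{0\le t<L}$ of $\pi_x$, with discount factor $\gamma$, gives the usual estimate
$$
\hat g(s,a)=\sum_{t=0}^{L-1}\mathbf 1\{s_t=s\}\big(\mathbf 1\{a_t=a\}-\pi_x(a|s)\big)\sum_{t'=t}^{L-1}\gamma^{t'}r_{t'}.\tag{2}
$$
Let $\mathrm{Grad}(x,N)$ be the average of $N$ independent copies of (2), plus the barrier gradient $\kappa(1-n\pi_x(a|s))$, where $n$ is the number of actions. We study two optimizers. All their operations are coordinate-wise, and $\mathrm{sign}(0)=0$.

**Algorithm 1 (AdamW).** Given $x^1$, set $m^0=v^0=0$. For $k=1,\dots,K$:

- $g^k=\mathrm{Grad}(x^k,N)$
- $m^k=\beta_1m^{k-1}+(1-\beta_1)g^k$ and $\hat m^k=m^k/(1-\beta_1^k)$
- $v^k=\beta_2v^{k-1}+(1-\beta_2)(g^k)^2$ and $\hat v^k=v^k/(1-\beta_2^k)$
- $u^k=\hat m^k/(\sqrt{\hat v^k}+\varepsilon)$ and $x^{k+1}=(1-\eta\lambda)x^k+\eta u^k$

**Algorithm 2 (Signum with weight decay).** Given $x^1$, $m^0$ and a batch size $b$, for $k=1,\dots,K$:

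- $g^k=\mathrm{Grad}(x^k,b)$
- $m^k=\beta m^{k-1}+(1-\beta)g^k$
- $u^k=\mathrm{sign}(m^k)$ and $x^{k+1}=(1-\eta\lambda)x^k+\eta u^k$

### 1.1 Contribution

For any fixed $0\le\beta_1\le\beta_2<1$, we prove that the last iterate of Algorithm 1 is $\delta$-optimal at every state, with high probability, after
$$
\widetilde O\left(\frac{n^5H^{11}}{\mu_{\min}\,\delta^2}\right)\tag{3}
$$
episodes. Running it in phases gives $\widetilde O(\sqrt T)$ regret over $T$ episodes. To our knowledge, these are the first bounds for softmax REINFORCE that have the optimal exponent of $\delta$ or $T$ and are polynomial in all other parameters.

We also give two extensions. Algorithm 2 attains (3) with one episode per update. With $\kappa=0$, no momentum and a large step size, it needs $\delta^{-2-o(1)}$ episodes, again with polynomial dependence on the other parameters.

### 1.2 Notation and Assumptions

**Assumption 1.** The Markov decision process (MDP) has a finite state set $\mathcal S$, $n\ge2$ actions, possibly random rewards in $[0,1]$, and discount factor $\gamma\in[0,1)$. We write $H=1/(1-\gamma)$.

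**Assumption 2.** Episodes start from a distribution $\mu$ with $\mu_{\min}=\min_s\mu(s)>0$.

Assumption 2 is also made by Zhang et al. (2021a) and Labbi et al. (2026). We assume nothing about action gaps or the Fisher matrix.

Write $\pi_k=\pi_{x^k}$. Let $V_k$, $Q_k$ and $A_k=Q_k-V_k$ be its value, action-value and advantage functions, and let $P_k$ be its state transition matrix. Let $V^*$ be the optimal value and $a^*(s)$ an optimal action. Define
$$
\mathrm{err}_k=\|V^*-V_k\|_\infty,\qquad \rho_k(s)=\sum_{t\ge0}\gamma^t\Pr{}_{\pi_k}(s_t=s)\in[\mu_{\min},H],\qquad c_k(s,a)=\rho_k(s)\pi_k(a|s).
$$
The policy gradient theorem and the performance difference lemma (see Agarwal et al., 2021) state that
$$
\nabla J(x^k)=c_kA_k,\qquad V_{k+1}-V_k=\sum_{t\ge0}\gamma^tP_{k+1}^tI_k,\quad\text{where } I_k(s)=\sum_a\pi_{k+1}(a|s)A_k(s,a).\tag{4}
$$
We have $|A_k|\le H$, $A_k\le\mathrm{err}_k$ and $\sum_a\pi_k(a|s)A_k(s,a)=0$. The last two facts give
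$$
\sum_a\pi_k(a|s)|A_k(s,a)|\le2\,\mathrm{err}_k.\tag{5}
$$

Fix an accuracy $\delta\in(0,H/2]$ and a failure probability $\zeta\in(0,1)$. Each theorem specifies two integers $N$ and $W$, and then uses
$$
B=\tfrac12\ln\frac{32nH^2}{\delta},\qquad\lambda=\frac1B,\qquad L=\lceil2H\ln(2N)\rceil,\qquad K=2W\Big\lceil4H\ln\frac H\delta\Big\rceil.\tag{6}
$$
Note that $B\ge2$. We always initialize with $\|x^1\|_\infty\le B$, for example $x^1=0$.

The number $\ell$ satisfies $\ell\ge\ln(3|\mathcal S|nK/\zeta)$. In each theorem $K$ grows at most linearly in $\ell$, so $\ell$ can be taken logarithmic in the parameters. The notation $\widetilde O$ hides powers of logarithms of the parameters, including $1/\zeta$ and $1/\varepsilon$.

## 2 Sample Complexity of REINFORCE with AdamW

Given three numbers $U,\tau,\Lambda$, set
$$
\begin{gathered}
\omega=\frac1{2000nB^2H^2},\qquad\nu=\frac1{90UB},\qquad\kappa=\frac{\omega\mu_{\min}\delta}{10Un},\\
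N=\Big\lceil\frac{3H^3\ell}{\nu^2\omega\delta\kappa}\Big\rceil,\qquad\eta=\frac{\nu\omega}{300U\tau H\Lambda},\qquad W=\Big\lceil\frac{8nB^2}{\eta}\Big\rceil.
\end{gathered}\tag{7}
$$
Here $U$ will bound the update $|u^k|$, and $\tau$ will be the memory length of the optimizer.

**Theorem 1.** *Suppose that Assumptions 1–2 hold and $0\le\beta_1\le\beta_2<1$. Use (6) and (7) with $\tau=1/(1-\beta_2)$, $U=\sqrt\tau$, any $\varepsilon\in(0,\nu\kappa]$, and $\Lambda=\ln(\tau H/\varepsilon)$. With probability at least $1-\zeta$, Algorithm 1 satisfies*
$$
\mathrm{err}_{K+1}\le\delta\qquad\text{and}\qquad\mathrm{err}_k\le2\max\{\mathrm{err}_1,\delta\}\quad\text{for all }k\le K.\tag{8}
$$
*It makes $K=\widetilde O(\tau^2n^2H^4)$ updates and uses $KN=\widetilde O\big(\tau^{7/2}n^5H^{11}/(\mu_{\min}\delta^2)\big)$ episodes.*

The second part of (8) controls the policies played during training, which yields a regret bound. Let $\mathrm{Reg}(T)$ be the sum of $\|V^*-V^\pi\|_\infty$ over the policies $\pi$ that generate the first $T$ episodes.

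**Corollary 1.** *Run Algorithm 1 in phases $j=1,2,\dots$, starting from $x=0$. Phase $j$ uses the settings of Theorem 1 with accuracy $H2^{-j}$, failure probability $\zeta2^{-j}$ and $\varepsilon=\nu\kappa$. Each phase keeps the logits and resets the optimizer state. With probability at least $1-\zeta$, for all $T$ simultaneously,*
$$
\mathrm{Reg}(T)=\widetilde O\Big(\sqrt{\tau^{7/2}n^5H^{11}\,T/\mu_{\min}}\Big).
$$

### 2.1 Optimality of the Sample Complexity

When $\gamma=0$, the problem consists of $|\mathcal S|$ separate bandits. Finding a $\delta$-optimal arm takes $\Omega(n/\delta^2)$ samples in each of them (Mannor and Tsitsiklis, 2004). Worst-case bandit regret is $\Omega(\sqrt T)$ (Auer et al., 2002).

Our episodes have $\widetilde O(H)$ steps, and $1/\mu_{\min}=|\mathcal S|$ for uniform $\mu$. Hence (3) is optimal in $\delta$ and $|\mathcal S|$, and Corollary 1 is optimal in $T$, up to logarithms. We do not claim that the powers of $n$ and $H$ are optimal.

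### 2.2 Rare Actions Are Not Evaluated Accurately

A $\delta$-optimal policy plays a clearly bad action with probability $O(\delta)$. Estimating the advantage of an action this rare to accuracy $\delta$ takes on the order of $\delta^{-3}$ on-policy episodes. Thus the budget (3) is too small to reproduce the signs of the exact policy gradient. Our proof allows the estimate (2) to have the wrong sign on a rare optimal action.

### 2.3 Settings of the Hyperparameters

Theorem 1 includes bias correction and allows the default $(\beta_1,\beta_2)=(0.9,0.999)$. The weight decay $\lambda$ is inverse logarithmic in $nH/\delta$. The stabilizer $\varepsilon$ may be inverse polynomial, and smaller values cost only logarithmic factors. The step size and the number of updates depend only polylogarithmically on $1/\delta$ and $1/\mu_{\min}$. However, the constants are conservative and the batch size is of order $\delta^{-2}$.

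## 3 Extensions to Single Episodes and to the Unregularized Objective

Algorithm 2 adds decoupled weight decay to Signum (Bernstein et al., 2018). It coincides with Lion (Chen et al., 2023) when Lion's two momentum coefficients are equal. Its momentum can replace the batch.

**Theorem 2.** *Suppose that Assumptions 1–2 hold. Use (6) and (7) with $U=1$, $\tau=N$ and $\Lambda=2+\ln(H/\mu_{\min})$. Run Algorithm 2 with $b=1$, $\beta=1-1/N$ and $m^0=\mathrm{Grad}(x^1,N)$. Then (8) holds with probability at least $1-\zeta$, and the number of episodes $N+K$ is bounded by (3).*

We can also remove the barrier at a subpolynomial cost.

**Theorem 3.** *Suppose that Assumptions 1–2 hold. Use (6) with*
$$
\begin{gathered}
\eta=\sqrt B,\qquad M=e^{4\sqrt B},\qquad t_0=\lceil\sqrt B\ln(4B)\rceil,\qquad W=t_0\lceil4^{t_0}\ell\rceil+\lceil4nM\sqrt B\rceil,\\
\omega=\frac1{96H^2M\eta W},\qquad N=\Big\lceil\frac{48nH^3\ell}{\omega^2\mu_{\min}\delta^2}\Big\rceil.
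\end{gathered}
$$
*Run Algorithm 2 with $\kappa=0$, $\beta=0$ and $b=N$. Then (8) holds with probability at least $1-\zeta$, and the number of episodes is*
$$
KN\le\frac{n^4H^8\ell^4}{\mu_{\min}\delta^2}\,e^{O(\sqrt B\ln B)}=\frac{n^4H^8\ell^4}{\mu_{\min}\delta^2}\Big(\frac{nH^2}{\delta}\Big)^{o(1)}.
$$

## 4 Literature Comparisons

### 4.1 Log Barrier: Comparison with Zhang et al. (2021a), Yuan et al. (2022) and Ding et al. (2022)

These are the closest results. Zhang et al. (2021a) prove $\widetilde O(T^{5/6})$ regret for REINFORCE on (1), and Yuan et al. (2022) prove a sample complexity of $\widetilde O(\delta^{-6})$. Ding et al. (2022) obtain $\widetilde O(\delta^{-4.5})$ with an importance-weighted momentum estimator.

These analyses use the fact that an approximate stationary point of (1) is near-optimal. They therefore control an average over iterates or the best iterate. We contract the value error directly. This lowers the sample exponent to $2$ and the regret exponent to $1/2$, and it controls the last iterate.

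### 4.2 Other Parameterizations: Comparison with Labbi et al. (2026)

Labbi et al. (2026) obtain polynomial last-iterate guarantees by replacing softmax with a Tsallis parameterization and adding a matching regularizer. Their bound for softmax with entropy is exponential. They use no preconditioning. We keep softmax and use the coordinate-wise rescaling of a standard optimizer.

### 4.3 Known $\widetilde O(\delta^{-2})$ Bounds

Zhang et al. (2021b) and Fatkhullin et al. (2023) reach $\widetilde O(\delta^{-2})$ with variance-reduced policy gradients. They assume, respectively, a locally Lipschitz inverse of the occupancy map and a nondegenerate Fisher matrix. For softmax, neither condition holds uniformly as the policy becomes deterministic.

The exponent $2$ is also known for policy mirror descent (Lan, 2023; Li and Lan, 2023). Those methods build action-value estimates and update on the probability simplex. Our contribution concerns the REINFORCE gradient with respect to the logits.

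### 4.4 Adaptive Optimizers

Xiong et al. (2021) analyze the convergence of an AMSGrad policy gradient method toward stationary points. Vaswani et al. (2026) analyze steepest descent and Adam under non-uniform smoothness, with softmax bandits with known rewards as an example. Theorem 1 gives global optimality for general tabular MDPs from sampled episodes.

## 5 Proof of Theorems 1–3

Steps (1) and (2) derive (8) from three conditions on the iterates. Steps (3) and (4) verify these conditions, using the lemmas of Section 5.1.

**Proof.** Let $h>0$ and $M=e^{2h}$, and suppose that
$$
\eta\lambda W\ge4nM,\qquad96H^2M\eta W\omega\le1.\tag{9}
$$
Since $B\ge2$, these imply $\omega\le1/(768nH^2)$.

Split the $K$ iterations into epochs of length $2W$. Epoch $i=0,1,\dots$ has *level*
$$
E_i=\max\Big\{\delta,\ \big(1-\tfrac1{4H}\big)^i\,\mathrm{err}_1\Big\}.
$$
Call iteration $k$ *on track* if, for every $j\le k$, $\mathrm{err}_j$ is at most twice the level of the epoch containing $j$. Below, $E$ denotes the level of the current epoch. The three conditions are as follows.

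- **(C1)** For all $k\le K$, $\|x^k\|_\infty\le B+\omega$ and $\|x^{k+1}-x^k\|_\infty\le h$.
- **(C2)** If $k$ is on track, then $\sum_a\pi_k(a|s)\big(|A_k(s,a)|-u^k(s,a)A_k(s,a)\big)_+\le\omega E$ for every $s$.
- **(C3)** If all iterations of an epoch are on track and $A_k(s,a^*(s))\ge E/(2H)$ throughout it, then $x^k(s,a^*(s))\ge B-\frac12$ throughout its second half.

**(1). Improvement in One Iteration.**

Let $k$ be on track and fix $s$. We drop $k$ and $s$ where no confusion arises. Put $d=x^{k+1}-x^k=\eta(u-\lambda x)$ and $Z=\sum_a\pi(a)e^{d(a)}$. Since $\sum_a\pi A=0$,
$$
I_k(s)=\sum_a\pi(a)\frac{e^{d(a)}-1}{Z}A(a)=\sum_a\pi(a)\,\phi(a)\,d(a)A(a)\qquad\text{for some }\phi(a)\in[1/M,M].
$$
Using $\lambda B=1$, we can write
$$
dA=\eta\lambda|A|\big(B+\omega-\mathrm{sign}(A)\,x\big)-\eta\lambda\omega|A|-\eta(|A|-uA).
$$
The first term is nonnegative by (C1). Define
$$
G_k(s)=\sum_a\pi(a)|A(a)|\big(B+\omega-\mathrm{sign}(A(a))\,x(a)\big)\ge0.
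$$
By (5), $\mathrm{err}_k\le2E$, $\lambda\le\frac12$ and (C2), we get $I_k(s)\ge\eta\lambda G_k(s)/M-3M\eta\omega E$. This holds at every state, so (4) gives
$$
V_{k+1}(s)-V_k(s)\ge\frac{\eta\lambda}{M}G_k(s)-3HM\eta\omega E.\tag{10}
$$

Next we show that, for any action $a$,
$$
x(a)\ge B-\tfrac12\ \text{ and }\ A(a)\ge\frac E{2H}\quad\Longrightarrow\quad\pi(a)\ge\frac1{3n}\ \text{ and }\ G_k(s)\ge\frac E{12nH}.\tag{11}
$$
All logits are at most $B+\frac12$, so $\pi(a)\ge1/(en)$. Since $\sum_{a'}\pi(a')A(a')=0$,
$$
\sum_{a':A(a')<0}\pi(a')|A(a')|\ge\frac{\pi(a)E}{2H}.
$$
By (6), the actions with $x(a')\le1-B$ contribute at most $nHe^{3/2-2B}\pi(a)\le\pi(a)E/(4H)$ to this sum. Every other term of the sum appears in $G_k(s)$ with weight $B+\omega+x(a')\ge1$. Thus $G_k(s)\ge\pi(a)E/(4H)$, which proves (11).

**(2). Contraction over One Epoch.**

Consider an epoch $k_0\le k<k_1=k_0+2W$. Assume that $k_0$ is on track and $\mathrm{err}_{k_0}\le E$, as holds for the first epoch. Put $\Delta=E/(16H)$.

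By (9) and (10), an on-track iteration lowers each value by at most $\Delta/(2W)$. By induction, all iterations of the epoch are on track, and $\mathrm{err}_k\le E+\Delta$ for $k_0\le k\le k_1$.

Suppose that $V_{k_1}(s)<V^*(s)-E+4\Delta$ for some $s$. Then, throughout the epoch,
$$
V_k(s)\le V_{k_1}(s)+\Delta<V^*(s)-E+5\Delta,\qquad Q_k(s,a^*(s))\ge V^*(s)-\gamma(E+\Delta).
$$
Hence $A_k(s,a^*(s))\ge E/H-6\Delta\ge E/(2H)$. By (C3), the implication (11) applies to each of the last $W$ iterations. Summing (10) over the epoch and using (9),
$$
V_{k_1}(s)\ge V_{k_0}(s)+\frac{\eta\lambda WE}{12nHM}-\Delta\ge V^*(s)-E+\frac{13}{3}\Delta.
$$
This is a contradiction. Therefore $\mathrm{err}_{k_1}\le(1-\frac1{4H})E$, which is at most the next level, and the induction continues.

Since $\mathrm{err}_1\le H$, the level equals $\delta$ after $\lceil4H\ln(H/\delta)\rceil$ epochs. This proves (8) under (9) and (C1)–(C3).

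**(3). Verifying the Conditions for Theorems 1 and 2.**

Take $h=3\eta U$. By (7), $h\le\frac14$, $M\le2$ and $8nB^2\le\eta W\le9nB^2$, so (9) holds. In both theorems $\Lambda\ge2+\ln(H/\mu_{\min})$. For Theorem 1 this follows from $\varepsilon\le\nu\kappa\le\mu_{\min}/180$.

*Condition (C1).* For AdamW, Lemma 1 gives $|g^k|\le H^2+n\kappa\le2H^2$. Lemma 3 then gives $|u^k|\le U$ and $|x^k|\le B+2\eta\tau\Lambda\le B+\omega$. For Algorithm 2, $|u^k|\le1$ and $x^{k+1}$ is a convex combination of $x^k$ and $Bu^k$, so $|x^k|\le B$. In both cases $|x^{k+1}-x^k|\le\eta U+\eta\lambda(B+\omega)\le h$.

*Sampling error.* Let $\bar g^k=c_kA_k+\kappa(1-n\pi_k)$ be the exact gradient of (1). We apply Lemma 1(b) with $\sigma=\nu\omega\delta$, for which $3H^3\ell/(\sigma N)\le\nu\kappa$. By a union bound, with probability at least $1-\zeta$ the following holds in every coordinate and for every $k\le K$:
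$$
\begin{aligned}
&\text{Theorem 1:}&&|g^k-\bar g^k|\le\nu\omega\delta\,c_k+\nu\kappa,\\
&\text{Theorem 2:}&&\Big|m^k-\sum_tp_t\,\bar g^{k-t}\Big|\le\nu\omega\delta\sum_tp_t\,c_{k-t}+\nu\kappa.
\end{aligned}\tag{12}
$$
In the second line, $p_t$ is the total weight in $m^k$ of the episodes drawn at $x^{k-t}$. Each episode has weight at most $1/N$, and $p$ is the geometric law $(1-\beta)\beta^t$ capped at $k-1$. We work on this event.

*Drift of the gradient.* Let $k$ be on track, fix a coordinate, and put $\chi=2hH\Lambda=\nu\omega/(50\tau)$. Consecutive levels differ by a factor of at most $4/3$. Hence $\mathrm{err}_j\le3Ee^{t/W}$ for $k-t\le j\le k$, where $0\le t<k$. Lemma 2 now gives $c_{k-t}\le e^{\chi t}c_k$ and
$$
|c_{k-t}-c_k|\le\chi te^{\chi t}c_k,\qquad|\pi_{k-t}-\pi_k|\le\chi te^{\chi t}\pi_k,\qquad|A_{k-t}-A_k|\le9\chi te^{t/W}E.
$$
We also have $\chi+1/W\le1/(4\tau)$ and
$$
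\kappa n\pi_k\le\frac{\kappa n\,c_k}{\mu_{\min}}\le\frac{\omega\delta}{10}c_k.\tag{13}
$$
Combining these bounds,
$$
|\bar g^{k-t}-\bar g^k|\le10\chi\,t\,e^{t/(4\tau)}\,c_k(|A_k|+E).\tag{14}
$$

*The update direction.* The lag distributions of $\hat m^k$ and $\hat v^k$ in Theorem 1, and of $m^k$ in Theorem 2, are stochastically dominated by the geometric law $\frac1\tau(1-\frac1\tau)^t$. Under each of them,
$$
\mathbb E\big[t^2e^{t/(2\tau)}\big]\le\frac1\tau\sum_{t\ge0}t^2e^{-t/(2\tau)}\le25\tau^2,\qquad\mathbb E\big[e^{t/(2\tau)}\big]\le\frac1\tau\sum_{t\ge0}e^{-t/(2\tau)}\le4.
$$
Define
$$
D=3\nu\omega\,c_k(|A_k|+E)+\nu\kappa.
$$
For AdamW, (12), (14) and Minkowski's inequality give $|\hat m^k-\bar g^k|\le D$ and $\big|\sqrt{\hat v^k}-|\bar g^k|\big|\le D$. Since $\varepsilon\le D$ and $u^k(\sqrt{\hat v^k}+\varepsilon)=\hat m^k$, we obtain
$$
\big|\,u^k|\bar g^k|-\bar g^k\,\big|\le3UD.\tag{15}
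$$
For Algorithm 2, the same bounds give $|m^k-\bar g^k|\le D$. Thus either $u^k=\mathrm{sign}(\bar g^k)$ or $|\bar g^k|\le D$, and (15) holds again.

*Condition (C2).* By (15),
$$
c_k(|A_k|-u^kA_k)\le|\bar g^k|-u^k\bar g^k+(1+U)\kappa|1-n\pi_k|\le3UD+2U\kappa(1+n\pi_k).
$$
Sum the positive parts over the actions at $s$, divide by $\rho_k(s)$, and use (5). The result is at most
$$
45U\nu\omega E+\frac{5Un\kappa}{\mu_{\min}}\le\frac{\omega E}2+\frac{\omega\delta}2\le\omega E.
$$

*Condition (C3).* Suppose that $A_k\ge E/(2H)$ in the chosen coordinate. By (13), $\bar g^k\ge c_kA_k/2+\kappa$. Moreover,
$$
D\le\nu(9H\omega\,c_kA_k+\kappa)\le\nu\bar g^k.
$$
So (15) gives $u^k\ge1-3U\nu$, however small the probability of this action is. The update reads
$$
B-x^{k+1}=(1-\eta\lambda)(B-x^k)+\eta(1-u^k).\tag{16}
$$
After $W$ or more consecutive such iterations,
$$
B-x\le(2B+1)e^{-\eta\lambda W}+3U\nu B\le(2B+1)e^{-16B}+\tfrac1{30}\le\tfrac12.
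$$

This proves (8). Finally, (7) gives $N=\widetilde O\big(U^3n^3H^7/(\mu_{\min}\delta^2)\big)$ and $K=\widetilde O(U^2\tau n^2H^4)$. These yield the counts in Theorems 1 and 2.

**(4). Verifying the Conditions for Theorem 3.**

Here $\eta\lambda=1/\sqrt B\le1$, so $\|x^k\|_\infty\le B$ on every sample path. Thus (C1) holds with $h=2\sqrt B$, and (9) holds by the choice of $W$ and $\omega$.

Apply Lemma 1(b) with $\sigma=\omega\delta/4$. Outside an event of probability $2|\mathcal S|nKe^{-\ell}$, for all $k\le K$ and all $s$,
$$
\frac1{\rho_k(s)}\sum_a\big|g^k(s,a)-c_k(s,a)A_k(s,a)\big|\le\frac{\omega\delta}2.\tag{17}
$$
Since $c_k(|A_k|-\mathrm{sign}(g^k)A_k)\le2|g^k-c_kA_k|$, condition (C2) follows.

For (C3), fix $s$ and consider the coordinate $(s,a^*(s))$. Call iteration $k$ *favorable* if $A_k<\delta/(2H)$ or $g^k>0$. We always have $\pi_k\ge e^{-2B}/n$. So if $A_k\ge\delta/(2H)$, then
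$$
c_kA_k\ge\frac{\mu_{\min}\delta^2}{64n^2H^3}>\frac{11H^2}N.
$$
By Lemma 1(c), every iteration is favorable with probability at least $1/4$, conditionally on the past. This bound does not condition on (17).

The first half of an epoch contains $\lceil4^{t_0}\ell\rceil$ disjoint blocks of $t_0$ iterations. The probability that none of them is entirely favorable is at most $(1-4^{-t_0})^{4^{t_0}\ell}\le e^{-\ell}$. By a union bound, with probability at least $1-\zeta$, (17) holds and every state has a favorable block in the first half of every epoch.

On this event, suppose that $A_k\ge E/(2H)$ throughout an epoch. Then $u^k=1$ during the favorable block. By (16), at the end of that block,
$$
B-x\le2Be^{-t_0/\sqrt B}\le\tfrac12.
$$
Whenever $x^k\ge B-\frac12$ in this epoch, (11) gives $\pi_kA_k\ge\delta/(6nH)>\omega\delta/2$. Then (17) forces $u^k=1$, so the logit does not decrease. This proves (C3), and hence (8).

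Up to factors $e^{O(\sqrt B\ln B)}$, we have $W\le n\ell$, $K\le nH\ell$ and $N\le n^3H^7\ell^3/(\mu_{\min}\delta^2)$. This gives the stated count. $\square$

**Remark 1 (Role of weight decay).** Sign ascent with weight decay is the Frank–Wolfe method on the box $[-B,B]^{\mathcal S\times[n]}$ (Xie and Li, 2024), and $G_k(s)$ is a state-wise Frank–Wolfe gap. The box limits how far ahead any logit can be. An action that keeps receiving updates close to $+1$ therefore reaches probability $1/(3n)$, whatever its history. Deriving a sup-norm contraction from state-wise improvement follows Liu et al. (2024), who study exact gradients one iteration at a time.

**Remark 2 (Why $\delta^{-2}$ episodes suffice).** Condition (C2) weights errors by action probabilities, so mistakes on rare actions are cheap. Condition (C3) is one-sided: good actions must rise, but bad rare actions may rise too. In step (3), the barrier dominates the noise on rare actions and supplies this rise. In step (4), a run of favorable signs supplies it. The step size $\sqrt B$ keeps both the waiting time $4^{t_0}$ and the distortion $M$ subpolynomial. Replacing a batch by momentum, as in Theorem 2, is an idea of Cutkosky and Mehta (2020).

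### 5.1 Supporting Lemmas

The first lemma collects the properties of the estimate (2). All statements concern one fixed coordinate $(s,a)$.

**Lemma 1.** *Let $L=\lceil2H\ln(2N)\rceil$.*

*(a) We have $|\hat g|\le H^2$, $\mathbb E\hat g^2\le2H^3c$ and $|\mathbb E\hat g-cA|\le H^2/N$.*

*(b) Let episodes $i=1,2,\dots$ be generated by policies determined by the past. Let $w_i\in[0,1/N]$ be finitely many deterministic weights with sum one. For $0<\sigma\le H$ and $\ell\ge1$, with probability at least $1-2e^{-\ell}$,*
$$
\Big|\sum_iw_i(\hat g_i-c_iA_i)\Big|\le\sigma\sum_iw_ic_i+\frac{3H^3\ell}{\sigma N}.
$$

*(c) The average of $N$ independent copies of $\hat g$ is at least $cA-11H^2/N$ with probability at least $1/4$.*

**Proof.** (a) Let $Y=\sum_{t<L}\gamma^t\mathbf 1\{s_t=s\}\,|\mathbf 1\{a_t=a\}-\pi(a|s)|$. Then $|\hat g|\le HY$, $Y\le H$ and $\mathbb EY\le2c$. This gives the first two bounds.

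For $L=\infty$ the estimate is unbiased. Truncation changes it by at most
$$
\sum_{t\ge L}(t+1)\gamma^t=\gamma^L(LH+H^2)\le2H^2e^{-L/(2H)}\le H^2/N.
$$

(b) Let $X_i=w_i(\hat g_i-\mathbb E_i\hat g_i)$, where $\mathbb E_i$ conditions on the past. Put $\theta=\sigma N/(2H^3)$, so that $|\theta X_i|\le1$. Since $e^y\le1+y+y^2$ on $[-1,1]$, both processes
$$
\exp\Big(\pm\theta\sum_iX_i-\theta^2\sum_i\mathbb E_iX_i^2\Big)
$$
are supermartingales. By Markov's inequality and (a), with probability at least $1-2e^{-\ell}$,
$$
\Big|\sum_iX_i\Big|\le\theta\sum_i\mathbb E_iX_i^2+\frac\ell\theta\le\sigma\sum_iw_ic_i+\frac{2H^3\ell}{\sigma N}.
$$
The bias adds at most $H^2/N\le H^3\ell/(\sigma N)$.

(c) Let $\varsigma^2$ be the variance of $\hat g$. Its third absolute central moment is at most $2H^2\varsigma^2$.

Suppose first that $\varsigma\sqrt N\ge5H^2$. We use the Berry–Esseen theorem with constant $0.56$ (Shevtsova, 2010). It shows that the distribution function of the standardized average is within $0.56\cdot2H^2/(\varsigma\sqrt N)<1/4$ of the standard normal one. So the average is at least its mean with probability at least $1/4$.

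Otherwise the average has standard deviation below $5H^2/N$. By Chebyshev's inequality, it is within $10H^2/N$ of its mean with probability at least $3/4$. In both cases, the bias bound in (a) completes the proof. $\square$

The next lemma shows that $c$ changes slowly on a logarithmic scale. It also shows that the change in the advantages is proportional to the current error.

**Lemma 2.** *If $\|x^{k+1}-x^k\|_\infty\le h\le\frac14$, then in every coordinate*
$$
\Big|\ln\frac{\pi_{k+1}}{\pi_k}\Big|\le2h,\qquad\Big|\ln\frac{c_{k+1}}{c_k}\Big|\le2hH\Big(2+\ln\frac H{\mu_{\min}}\Big),\qquad|A_{k+1}-A_k|\le12hH\,\mathrm{err}_k.
$$

**Proof.** Parameterize the segment from $x^k$ to $x^{k+1}$ by $[0,1]$, and denote derivatives along it by primes. Then $|(\ln\pi)'|\le2h$, which gives the first bound.

The probability $f_t=\Pr(s_t=s)$ is a sum of nonnegative products, each with $t$ policy factors. Hence $|f_t'|\le2htf_t$. Take $t_1=\lfloor H\ln(H/\mu_{\min})\rfloor$, so that $\gamma^{t_1+1}\le\mu_{\min}/H$. Then
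$$
|\rho'(s)|\le2h\Big(t_1\rho(s)+\sum_{t>t_1}(t-t_1)\gamma^t\Big)=2h\big(t_1\rho(s)+\gamma^{t_1+1}H^2\big)\le2h(t_1+H)\rho(s).
$$
Integrating and adding the first bound gives the second.

By (5),
$$
|I_k(s)|=\Big|\sum_a(\pi_{k+1}-\pi_k)A_k\Big|\le2(e^{2h}-1)\,\mathrm{err}_k\le6h\,\mathrm{err}_k.
$$
By (4), $\|V_{k+1}-V_k\|_\infty\le6hH\,\mathrm{err}_k$. The advantages change by at most twice this amount. $\square$

The last lemma confines the AdamW iterates. Confinement through a pointwise bound on the ratio of the two moments is used by Li et al. (2025). When $\beta_1<\beta_2$, that argument gives a box larger than $[-B,B]$ by a constant factor, which is too large for step (1). We therefore adapt the amortized bound of Xie and Li (2024) to include bias correction.

**Lemma 3.** *In Algorithm 1, let $\beta_1\le\beta_2$, $\eta\lambda\le1$, $0<\varepsilon\le\frac13$, $|g^k|\le2H^2$ and $|x^1|\le B$. Put $\tau=1/(1-\beta_2)$ and $\Lambda=\ln(\tau H/\varepsilon)$. Then $|u^k|\le\sqrt\tau$ and $|x^k|\le B+2\eta\tau\Lambda$ for all $k$.*

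**Proof.** Fix a coordinate. Let $q_k=\beta_1q_{k-1}+(1-\beta_1)(g^k)^2$ with $q_0=0$. Let $z_0=(1-\beta_1)\varepsilon^2$ and $z_k=v^k+z_0$.

Jensen's inequality gives $(\hat m^k)^2\le q_k/(1-\beta_1^k)$. Since $1-\beta_1^k\ge\max\{1-\beta_2^k,\,1-\beta_1\}$, we get $(u^k)^2\le q_k/z_k$. Also $q_k\le\tau v^k$, so $|u^k|\le\sqrt\tau$.

Define $y_k=\beta_1y_{k-1}+(1-\beta_1)z_k$ with $y_0=z_0$. We have the identity
$$
(g^k)^2+z_0=z_k+\frac{\beta_2}{1-\beta_2}(z_k-z_{k-1}).
$$
Taking its moving average with parameter $\beta_1$ gives
$$
q_k+z_0=y_k+\frac{\beta_2}{1-\beta_2}(y_k-y_{k-1})=z_k+C(y_k-y_{k-1}),
$$
where $C=\frac{\beta_2}{1-\beta_2}-\frac{\beta_1}{1-\beta_1}\in[0,\tau]$. By concavity of the logarithm,
$$
\frac{y_k-y_{k-1}}{z_k}=(1-\beta_1)\Big(1-\frac{y_{k-1}}{z_k}\Big)\le(1-\beta_1)\ln\frac{z_k}{y_{k-1}}\le\ln\frac{y_k}{y_{k-1}}.
$$
With $\psi_k=\ln(y_k/z_0)\ge0$, it follows that
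$$
|u^k|\le\frac{1+(u^k)^2}2\le1+\frac C2(\psi_k-\psi_{k-1}).
$$
Induction on $|x^{k+1}|\le(1-\eta\lambda)|x^k|+\eta|u^k|$ gives $|x^{k+1}|\le B+\eta C\psi_k/2$. Finally, $z_0\ge\varepsilon^2/\tau$, so $\psi_k\le\ln(1+4H^4\tau/\varepsilon^2)\le4\Lambda$. $\square$

### 5.2 Proof of Corollary 1

**Proof.** Let $\delta_j=H2^{-j}$. From one phase to the next, $B$ grows by $\frac12\ln2>\omega$. By (C1), each phase therefore starts inside its own box.

With probability at least $1-\zeta$, (8) holds in all phases. Phase $j$ then starts with error at most $\delta_{j-1}$, so every policy it plays has error at most $4\delta_j$.

Phase $j$ contains at least $4^j$ episodes. Hence the first $T$ episodes meet at most $R=1+\log_4T$ phases. Let $T_j$ of these episodes lie in phase $j$. By Theorem 1, $T_j\le C_T/\delta_j^2$, where $C_T=\widetilde O(\tau^{7/2}n^5H^{11}/\mu_{\min})$ depends polylogarithmically on $T$. By the Cauchy–Schwarz inequality,
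$$
\mathrm{Reg}(T)\le4\sum_j\delta_jT_j\le4\sum_j\sqrt{C_TT_j}\le4\sqrt{C_TRT}.\qquad\square
$$

## Conclusion

Softmax REINFORCE with a log barrier, trained by AdamW, has $\widetilde O(\delta^{-2})$ last-iterate sample complexity and $\widetilde O(\sqrt T)$ regret in every tabular MDP with a full-support initial distribution. All constants are polynomial. Signed momentum gives the same sample complexity with one episode per update, and large sign steps give $\delta^{-2-o(1)}$ without the barrier.

Three questions remain open. The optimal powers of $n$ and $H$ for these methods are unknown. Our AdamW guarantee needs large batches. Our barrier-free guarantee needs zero momentum and loses a subpolynomial factor.
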